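\documentclass[12pt]{article}
\usepackage{a4,amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}

\newcommand{\re}{\mathbb R}
\newcommand{\ep}{\mathbb E}
\newcommand{\Db}{\overline{D}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator*{\av}{ave}

\begin{document}
\title{Asymptotically sharp entropy bounds\\ in Poincar\'e's Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $p$ be a probability measure on the surface $\sum_{i\le n}f(x_i)=nt$, at
relative entropy at most $d$ from the microcanonical measure. Johnson showed that
$k$ of its coordinates are within relative entropy
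$d+\log(n/(n-k))+O(n^{-1/2})$ of the Gibbs measure. We fix $f\ge0$ and $t$, and
assume that under the Gibbs measure the one-particle energy has a density whose
Fourier transform lies in $L^r$. We determine the worst case up to a factor $1+o(1)$, uniformly in
$d\ge0$ and $1\le k\le n-r$. For exchangeable $p$, or for arbitrary $p$ on average
over the choice of coordinates, it is
\[
\frac kn\Big(\sqrt d+\sqrt{\frac{\tau}{8n}}\Big)^2
+\frac{k-1}{2k}\Big(\log\frac n{n-k}-\frac kn\Big),
\]
where $\tau$ is given by the first four moments of the energy. For $k\le n/2$ this
has order $dk/n+(k/n)^2$. We also find the worst case for arbitrary $p$ and
prescribed coordinates. We assume neither convexity of $f$ nor regularity of $p$.
\end{abstract}

\section{Notation and Definitions}

Johnson \cite{johnson} studies random points on a surface of constant energy for
an additive Hamiltonian. Extending work of Diaconis and Freedman \cite{df87} on the
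sphere and the simplex, he bounds the relative entropy between $k$ of the $n$
coordinates and the Gibbs measure. His bound allows any distribution on the
surface, and charges the $k$ coordinates with its whole entropy. In this paper we
find, to leading order, the best possible bound of this kind.

Let $f:\re\to[0,\infty]$ be measurable, with $0<Z_c=\int e^{-cf(x)}dx<\infty$ for
all $c>0$. Fix $c$. Let $g$ be the Gibbs measure $Z_c^{-1}e^{-cf(x)}dx$ and $g^m$
its $m$-fold product. Write $t$ and $\sigma^2$ for the mean and variance of $f$
under $g$, and put
\[
y=\frac{f-t}{\sigma},\qquad S_m=\sum_{i=1}^m y(x_i),\qquad
\cS_n(t)=\Big\{\mathbf x:\sum_{i=1}^nf(x_i)=nt\Big\}.
\]
We assume the following throughout. It is the hypothesis of the local limit
estimate in \cite[Proposition 2.1]{johnson}, and we discuss it in Section
\ref{sec:class}.

\begin{condition}\label{cond}
Under $g$, the variable $y$ has a density, and its characteristic function $\phi$
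satisfies $\int|\phi|^r<\infty$ for some integer $r\ge1$.
\end{condition}

Let $w_m$ be the density of $S_m$ under $g^m$. For $m\ge r$ we take its bounded
continuous version, and $w_n(0)>0$ for large $n$. The \emph{microcanonical measure}
$h$ on $\cS_n(t)$ is $g^n$ conditioned on $S_n=0$. That is, the variables
$y_i=y(x_i)$ sum to zero, the first $n-1$ of them have density
$\prod_{i=1}^nw_1(y_i)/w_n(0)$, and given them the $x_i$ are independent with laws
$g(\,\cdot\mid y=y_i)$. This is the measure $h_{n,t}$ of \cite{johnson}.

For a probability measure $p$ on $\cS_n(t)$, write $p_A$ for its marginal on
$A\subseteq\{1,\dots,n\}$ and $p_k$ for its marginal on the first $k$ coordinates.
With $D$ denoting relative entropy, put
\[
\Db_k(p)=\binom nk^{-1}\sum_{|A|=k}D(p_A\|g^k).
\]
If $p$ is exchangeable then $\Db_k(p)=D(p_k\|g^k)$. Finally, let
\[
\kappa=\int y^3dg,\qquad \chi=y^2-\kappa y-1,\qquad
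\tau=\int\chi^2dg=\int y^4dg-\kappa^2-1,
\]
\[
\alpha=\frac kn,\qquad \tau_k=2+\frac{\tau-2}k,\qquad
\psi(\alpha)=\frac12\Big(\log\frac1{1-\alpha}-\alpha\Big).
\]
The function $\chi$ is orthogonal to $1$ and $y$ in $L^2(g)$, and $\tau>0$ because
$y$ has a density.

\begin{example}
If $f(x)=|x|^q$ with $q>0$, on the line or the half-line, then $f$ has a Gamma
distribution under $g$ and $\tau=2+2q$. Thus $\tau=6$ for the sphere and $\tau=4$
for the simplex. In these two cases $h$ is the uniform measure.
\end{example}

The result that we improve concerns a class $\mathcal F$ of functions which
increase on $(0,\infty)$ and satisfy lower bounds on their derivative.

\begin{theorem}[Johnson \cite{johnson}]\label{thm:johnson}
For $f\in\mathcal F$, $n$ large, $k\le n-r$ and any $p$,
\[
D(p_k\|g^k)\le D(p\|h)+\log\frac n{n-k}+\frac2{\sqrt n/C-1}.
\]
\end{theorem}

Our main result is stated in terms of the function
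\[
B_{n,k}(d)=\frac kn\Big(\sqrt d+\sqrt{\frac\tau{8n}}\Big)^2
+\frac{k-1}k\,\psi\Big(\frac kn\Big).
\]

\begin{theorem}\label{thm:main}
Assume Condition \ref{cond}. There is a sequence $\epsilon_n\to0$, depending only
on $f$ and $c$, such that the following hold for large $n$ and all $1\le k\le n-r$.
\begin{enumerate}
\item[(a)] Every probability measure $p$ on $\cS_n(t)$ satisfies
\[
\Db_k(p)\le(1+\epsilon_n)\,B_{n,k}\big(D(p\|h)\big).
\]
\item[(b)] For every $d\ge0$ there is an exchangeable $p$ with $D(p\|h)\le d$ and
\[
D(p_k\|g^k)\ge(1-\epsilon_n)\,B_{n,k}(d).
\]
\end{enumerate}
\end{theorem}

So for exchangeable measures and $k\le n/2$, each of the first two terms of Theorem
\ref{thm:johnson} can be multiplied by a factor of order $k/n$, and the third can
be removed.

If the coordinates are prescribed and $p$ has no symmetry, all of the entropy of
$p$ can lie in those coordinates. We solve this version of the problem too. Let
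$\nu(d)\in(0,1]$ be the solution of $\nu-1-\log\nu=2d$, and put
\[
B^*_{n,k}(d)=d+\frac kn\sqrt{\frac{\tau_k}8}\,\big(1-\nu(d)\big)+B_{n,k}(0).
\]

\begin{theorem}\label{thm:fixed}
Assume Condition \ref{cond}. As $n\to\infty$, uniformly in $1\le k\le n-r$ and
$d\ge0$,
\begin{equation}\label{eq:fixed}
\sup\{D(p_k\|g^k):D(p\|h)\le d\}=(1+o(1))\,B^*_{n,k}(d).
\end{equation}
Moreover there is $C=C(f,c)$ such that, for large $n$, $k\le n-r$ and every $p$,
\begin{equation}\label{eq:half}
D(p_k\|g^k)\le D(p\|h)+\frac12\log\frac n{n-k}+\frac C{n-k}.
\end{equation}
\end{theorem}

For large $n$, the elementary bound (\ref{eq:half}) already gives the inequality of
Theorem \ref{thm:johnson} with last term $O(1/n)$. We do not give a rate for
$\epsilon_n$ or for the $o(1)$ in (\ref{eq:fixed}).

The two theorems show how far the microcanonical measure can be perturbed before
the equivalence of ensembles fails.

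\begin{corollary}
Assume Condition \ref{cond}, and let $k\le n-r$ and $d\ge0$ depend on $n$. The
supremum of $D(p_k\|g^k)$ over exchangeable $p$ with $D(p\|h)\le d$ tends to zero
if and only if $k(1+d)/n\to0$. For $k\le n/2$, it is $O(k^2/n^2)$ if and only if
$d=O(k/n)$. The supremum over all $p$ with $D(p\|h)\le d$ tends to zero if and only
if $k/n\to0$ and $d\to0$.
\end{corollary}

\begin{proof}
Up to factors depending only on $\tau$, $B_{n,k}(d)$ equals $\alpha d+\psi(\alpha)$.
Since $1-\nu(d)\le2\sqrt d$, in the same sense $B^*_{n,k}(d)$ equals $d+\psi(\alpha)$.
Finally $\psi(\alpha)\ge\alpha^2/4$, and $\psi(\alpha)\le\alpha^2/2$ for
$\alpha\le1/2$.
\end{proof}

The case $p=h$ has a long history, for which see \cite{df87,johnson}. Diaconis and
Freedman \cite{df88} found its exact asymptotics in total variation for exponential
families. Lemma \ref{lem:ratio} below follows their use of the Edgeworth expansion,
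and the value $B_{n,k}(0)$ is a routine consequence of that method. For
conditioning on sets of positive measure, Csisz\'ar \cite{csiszar} obtained a factor
$k/n$ from the superadditivity of relative entropy; see also \cite{dz}. Combined
with Theorem \ref{thm:johnson}, that idea gives $\Db_k\le C\alpha(d+1)$ for
$\alpha\le1/2$, and it gives the leading term $\alpha d$ when $d\to\infty$. The
difficulty in Theorem \ref{thm:main} lies in bounded $d$. There this argument
loses a constant factor, and if $d$ and $\alpha$ tend to zero it gives the wrong order.

On the sphere, Carlen, Lieb and Loss \cite{cll} proved that
$\sum_iD(p_{\{i\}}\|h_1)\le2D(p\|h)$, and that the constant $2$ is sharp. For sets of
$k$ coordinates the results of \cite{bclm} give an average coefficient
$k(2n-k-1)/(n(n-1))$; Caputo and Salez \cite{cs} discuss the extension to $\ell_q$
spheres. Einav \cite{einav} replaced $2$ by $1+o(1)$ under moment and Fisher
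information bounds, when $D(p\|h)$ is at least of order $n$. These results compare
$p_A$ with $h_k$, whereas we follow \cite{johnson} in comparing it with $g^k$.
Theorem \ref{thm:main} shows that the factor $2$ then disappears, for every $p$:
\[
\sum_{i=1}^nD(p_{\{i\}}\|g)\le(1+\epsilon_n)\Big(\sqrt{D(p\|h)}+\sqrt{\tau/(8n)}\Big)^2 .
\]
For the sphere, limiting versions of this inequality at the scale
$D(p\|h)\asymp n$ appear in the theory of entropic chaos \cite{ccllv,hm}. We borrow
from \cite{cll,ccllv} the idea of testing the entropy against a product of functions
of separate coordinates. Conditioned product measures, which give our lower bound, are
studied in \cite{ccllv}.

\section{Class of Functions and Local Limit Bounds}\label{sec:class}

By the Hausdorff--Young inequality, Condition \ref{cond} holds whenever $y$ has a
density in $L^q$ for some $q>1$. This is how it is derived in \cite{johnson}. It
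covers all members of $\mathcal F$ which are continuously differentiable on
$(0,\infty)$. It also covers every non-constant polynomial $f\ge0$, such as the double
well $(x^2-1)^2$.

From now on $n$ is large. The letters $C$ and $b$ denote positive constants
depending only on $f$ and $c$, which may change from line to line. A subscript
indicates further dependence. Integrals and norms with no measure shown are taken
with respect to $g^k$, and $z=S_k/\sqrt k$. Since $y$ is centred and has an
exponential moment, $\int e^{b|z|}\le C$ for all $k$. Condition \ref{cond} gives
\begin{equation}\label{eq:phi}
|\phi(\xi)|\le e^{-b\min(\xi^2,1)},\qquad
\int|\phi(\xi)|^md\xi\le Cm^{-1/2}\quad(m\ge r).
\end{equation}
The Edgeworth expansion \cite[Section XVI.2, Theorem 2]{feller} states that, for a
polynomial $Q$ determined by the first four moments of $y$,
\begin{equation}\label{eq:edge}
\sqrt{2\pi m}\,w_m(\zeta\sqrt m)
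=e^{-\zeta^2/2}\Big(1+\frac{\kappa(\zeta^3-3\zeta)}{6\sqrt m}+\frac{Q(\zeta)}m\Big)
+O(m^{-3/2}),
\end{equation}
uniformly in $\zeta\in\re$ and $m\ge r$. In its proof by Fourier inversion, the
implied constant depends only on $r$, the constant $b$ in (\ref{eq:phi}), and bounds
for $\int|\phi|^r$ and the fifth absolute moment.

We use two standard facts about relative entropy. The first is the entropy
inequality
\begin{equation}\label{eq:dv}
\int\theta\,d\pi\le D(\pi\|\pi')+\log\int e^\theta d\pi'.
\end{equation}
The second is Han's inequality \cite{han}: if $\pi'$ is a product of $N$ probability
measures, the average of $D(\pi_J\|\pi'_J)$ over sets $J$ of $K$ factors is at most
$(K/N)D(\pi\|\pi')$. In particular $\Db_k(p)/k$ is non-decreasing in $k$.

For $k\le n-r$, the density of $h_k$ with respect to $g^k$ is
\[
\rho=1+v=\frac{w_{n-k}(-S_k)}{w_n(0)}.
\]

\begin{lemma}\label{lem:ratio}
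We have $\rho\le(1-\alpha)^{-1/2}(1+C/(n-k))$. If $\alpha\le1/2$, then
\begin{equation}\label{eq:vbounds}
-1\le v\le C\alpha,\qquad |v|\le C\alpha(1+z^2),\qquad |v|\le C\sqrt\alpha\,(1+|z|),
\end{equation}
and $\|v-v^\circ\|_2\le C\alpha^{3/2}$, where
\begin{equation}\label{eq:vcirc}
v^\circ=-\frac1{2n}\Big(\sum_{i=1}^k\chi(x_i)+\sum_{i\ne j}y(x_i)y(x_j)\Big).
\end{equation}
Consequently
\begin{equation}\label{eq:vnorm}
\tfrac12\|v\|_2^2=\frac{\alpha^2\tau_k}8+O(\alpha^{5/2}),\qquad
\frac{\alpha^2\tau_k}8=\frac{\alpha\tau}{8n}+\frac{k(k-1)}{4n^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $m=n-k$ and $\upsilon=1-e^{-\zeta^2/2}$. Since
$|\zeta^3-3\zeta|e^{-\zeta^2/2}\le C\sqrt\upsilon$, the right side of (\ref{eq:edge})
is at most $1-\upsilon+C\sqrt{\upsilon/m}+C/m\le1+C/m$. Also
$\sqrt{2\pi n}\,w_n(0)=1+Q(0)/n+O(n^{-3/2})$. This proves the bound on $\rho$ and the
first bound in (\ref{eq:vbounds}).

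Now let $\alpha\le1/2$ and $\zeta=-S_k/\sqrt m$, so that $\zeta^2\le2\alpha z^2$.
Note that $1/n\le\alpha$. The right side of (\ref{eq:edge}) is $1+O(\zeta^2+1/n)$,
which gives the second bound in (\ref{eq:vbounds}). The third follows from the first
two. More precisely, the right side of (\ref{eq:edge}) equals
\[
1-\frac{\zeta^2}2-\frac{\kappa\zeta}{2\sqrt m}+\frac{Q(0)}m
+O\Big(\zeta^4+\frac{|\zeta|^3}{\sqrt n}+\frac{|\zeta|}n+n^{-3/2}\Big).
\]
As $\sqrt{n/m}=1+\alpha/2+O(\alpha^2)$, we obtain
\[
v=\frac{k-S_k^2+\kappa S_k}{2n}+O\big(\alpha^{3/2}(1+z^4)\big),
\]
and the first term is $v^\circ$. By orthogonality,
$4n^2\|v^\circ\|_2^2=k\tau+2k(k-1)$.
\end{proof}

Since $D(p_k\|g^k)=D(p_k\|h_k)+\int\log\rho\,dp_k$ and $D(p_k\|h_k)\le D(p\|h)$, the
lemma proves (\ref{eq:half}), for any set of $k$ coordinates. Applying this to sets of
size $\lfloor n/2\rfloor$ and using Han's inequality, we get the preliminary bound
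\begin{equation}\label{eq:apriori}
\Db_k(p)\le C\alpha\,\big(D(p\|h)+1\big)\qquad(k\le n/2).
\end{equation}

To prove that an asymptotic statement holds uniformly in $k$ and $d$, it is enough to
prove it along a subsequence of any given sequence of parameters with $n\to\infty$.
We may therefore always assume that $\alpha\to\alpha_0\in[0,1]$.

\begin{lemma}\label{lem:zero}
Uniformly in $1\le k\le n-r$, we have $D(h_k\|g^k)\ge(1-o(1))B_{n,k}(0)$.
\end{lemma}

\begin{proof}
If $\alpha_0=0$ then $B_{n,k}(0)\sim\alpha^2\tau_k/8$. Integrate the inequality
$(1+v)\log(1+v)\ge v+v^2/2-C|v|^3$, and use (\ref{eq:vbounds}) and (\ref{eq:vnorm}).

Suppose that $\alpha_0>0$, and put $\beta=\alpha/(1-\alpha)$. Since $h$ is
exchangeable and $S_n=0$,
\[
\int z^2dh_k=\frac{n-k}{n-1}\int y^2dh_1=(1-\alpha)(1+O(1/n)),
\]
where we used (\ref{eq:vbounds}) with $k=1$. By (\ref{eq:edge}),
\[
\int e^{-\beta z^2/2}=(1+\beta)^{-1/2}+O((k\beta)^{-1/2})=\sqrt{1-\alpha}\,(1+o(1)).
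\]
Now (\ref{eq:dv}) with $\theta=-\beta z^2/2$ gives $D(h_k\|g^k)\ge\psi(\alpha)-o(1)$,
and $B_{n,k}(0)\sim\psi(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:young}
Let $P$ be a probability density with respect to $g^k$, and let $\Delta=\int P\log P$.
For any function $\theta\ge0$ and any $\eta>0$,
\begin{equation}\label{eq:young}
\int|P-1|\,\theta\le\eta\Delta+\frac1\eta\int\theta^2e^{\theta/\eta}.
\end{equation}
In particular, for $R>0$,
\[
\int|P-1|(1+|z|)\le C(\sqrt\Delta+\Delta),\qquad
\int_{|z|>R}|P-1|(1+|z|)\le C(\Delta+e^{-bR}).
\]
\end{lemma}

\begin{proof}
Young's inequality gives $(P-1)u\le(P\log P-P+1)+(e^u-1-u)$ for real $u$. Take
$u=\pm\theta/\eta$, with the sign of $P-1$, to get (\ref{eq:young}). Let $C_0$ be a
large constant. The other two bounds follow by taking $\theta=1+|z|$ with
$\eta=\max(C_0,\Delta^{-1/2})$, and $\theta=(1+|z|)\mathbf 1_{|z|>R}$ with $\eta=C_0$.
\end{proof}

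\section{Projection onto Small Blocks}\label{sec:small}

Here we prove Theorem \ref{thm:main}(a) when $\alpha\to0$. Fix $p$ with
$d=D(p\|h)<\infty$, and write $\Db_k=\Db_k(p)$, which is finite by
(\ref{eq:apriori}). Fix $\eta\in(0,1/8)$ and put $\lambda=1-\eta$. The phrase
``for small $\alpha$'' refers to a threshold depending only on $\eta$, $f$ and $c$.

Let $N=\lfloor n/k\rfloor-r$. Partition the coordinates into blocks
$A_0,A_1,\dots,A_N$ with $|A_j|=k$ for $j\ge1$, so that $rk\le|A_0|<(r+1)k$. Let $P_j$
be the density of $p_{A_j}$ with respect to $g^{|A_j|}$, and put
\[
\Delta_j=D(p_{A_j}\|g^{|A_j|}),\qquad E=\alpha+\sum_{j=0}^N\Delta_j .
\]
Below, sums and products over $j$ run from $1$ to $N$. We test the entropy of $p$
against the product of the functions
\[
G_j=1+\lambda u_j=\lambda P_j+\eta-\lambda v,\qquad\text{where }u_j=P_j-\rho .
\]
We have $\int u_j=0$, and (\ref{eq:vbounds}) gives $G_j\ge\lambda P_j+\eta/2$ for small
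$\alpha$.

The main step is to expand the integral of this product to first order. A crude
estimate of the second order term would be of size $E$, which is too large. The
energy constraint makes it smaller, because the changes in the mean energies of the
blocks sum to zero.

\begin{proposition}\label{prop:fourier}
For small $\alpha$,
\[
\log\int\prod_jG_j(\mathbf x_{A_j})\,dh\le\lambda\sum_j\int u_jv+\eta E .
\]
\end{proposition}

\begin{proof}
In this proof $C$ and $b$ may depend on $\eta$. Put
\[
e_j=\int|u_j|(1+|z|),\qquad e_j'=\int_{|z|>\alpha^{-1/4}}|u_j|(1+|z|).
\]
Since $|u_j|\le|P_j-1|+|v|$, Lemma \ref{lem:young} and (\ref{eq:vbounds}) give
$e_j\le C(\sqrt{\Delta_j}+\Delta_j+\alpha)$ and $e_j'\le C(\Delta_j+\alpha^2)$. As
$N\le1/\alpha$,
\begin{equation}\label{eq:esum}
\sum_je_j\le C(\sqrt{E/\alpha}+E),\qquad\sum_je_j'\le CE .
\end{equation}
For $s\in[0,1]$ let $W(s)=\int\prod_j(1+s\lambda u_j(\mathbf x_{A_j}))\,dh$. Then
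$W(0)=1$ and $W'(0)=\lambda\sum_j\int u_j\rho=\lambda\sum_j\int u_jv$. We must show
that $\log W(1)\le W'(0)+\eta E$.

The marginal of $h$ on the complement of $A_0$ has density
$w_{|A_0|}(-S_{Nk})/w_n(0)$ with respect to $g^{Nk}$. Fourier inversion of $w_{|A_0|}$
therefore gives
\begin{equation}\label{eq:W}
W(s)=\frac1{2\pi\sqrt k\,w_n(0)}\int_\re\Psi_0(\xi)\prod_j\Psi_j(\xi)\,d\xi,
\end{equation}
where
\[
\Psi_0=\phi(\xi/\sqrt k)^{|A_0|},\qquad \Psi_j=\phi(\xi/\sqrt k)^k+s\delta_j,\qquad
\delta_j=\lambda\int u_je^{i\xi z}.
\]
The factor before the integral in (\ref{eq:W}) is at most $C\alpha^{-1/2}$. We have
$|\Psi_0|\le1$, and $\int|\Psi_0|d\xi\le C$ by (\ref{eq:phi}). For $j\ge1$, $\Psi_j$ is
the characteristic function of $z$ under a probability measure which dominates
$(\eta/2)g^k$. Hence
\begin{equation}\label{eq:Psi}
|\Psi_j|\le1-\frac\eta2\big(1-|\phi(\xi/\sqrt k)|^k\big)\le e^{-b\min(\xi^2,1)}.
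\end{equation}
It follows that $W(1)\le C\alpha^{-1/2}(N^{-1/2}+e^{-bN})\le C$. Choose $L\ge1$,
depending only on $\eta$, $f$ and $c$, such that $\log W(1)\le\eta L/2$.

\smallskip\noindent\emph{Case 1: $E\ge L$.} Use the second bound of (\ref{eq:vbounds})
where $|z|\le\alpha^{-1/4}$, and the third elsewhere. With (\ref{eq:esum}) this gives
\[
|W'(0)|\le C\alpha^{3/4}\sum_je_j+C\alpha^{1/2}\sum_je'_j\le C\alpha^{1/4}E .
\]
For small $\alpha$ this is at most $\eta E/2$, and the claim follows.

\smallskip\noindent\emph{Case 2: $E<L$.} Now $e_j\le C$, $\sum_je_j^2\le CE$ and
$\sum_je_j\le C\sqrt{E/\alpha}$. Since $\int u_j=0$, we have
$|\delta_j|\le e_j\min(1,|\xi|)$, and so $|\Psi_j-1|\le C|\xi|$. Choose a constant
$\xi_0\in(0,1]$ such that $|\Psi_j-1|\le1/2$ for $|\xi|\le\xi_0$.

By symmetry $\int z\rho=0$. Since $S_n=0$ under $p$, Lemma \ref{lem:young} applied to
the block $A_0$ gives
\[
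\Big|\sum_j\int u_jz\Big|=k^{-1/2}\Big|\int\sum_{i\in A_0}y(x_i)\,dp\Big|
\le C(\sqrt{\Delta_0}+\Delta_0)\le C\sqrt E .
\]
Moreover
$|e^{i\xi z}-1-i\xi z|\le\alpha^{-1/4}\xi^2|z|+2|\xi z|\mathbf 1_{|z|>\alpha^{-1/4}}$.
Therefore
\[
\Big|\sum_j\delta_j\Big|\le C|\xi|\sqrt E+\alpha^{-1/4}\xi^2\sum_je_j+2|\xi|\sum_je_j'
\le C\sqrt E\,\big(|\xi|+\alpha^{-3/4}\xi^2\big).
\]
For $|\xi|\le\xi_0$ the same bound holds for $\sum_j\delta_j/\Psi_j$, because
$|\delta_j/\Psi_j-\delta_j|\le Ce_j\xi^2$. In this range, (\ref{eq:Psi}) gives
\begin{align*}
\Big|\frac{\partial^2}{\partial s^2}\prod_j\Psi_j\Big|
&=\Big|\Big(\sum_j\frac{\delta_j}{\Psi_j}\Big)^2-\sum_j\frac{\delta_j^2}{\Psi_j^2}\Big|
\prod_j|\Psi_j|\\
&\le CE\,(\xi^2+\alpha^{-3/2}\xi^4)\,e^{-bN\xi^2}.
\end{align*}
For $|\xi|>\xi_0$ the left side is at most
$(\sum_je_j)^2e^{-b(N-2)\xi_0^2}\le CE\alpha$. Substituting both bounds in
(\ref{eq:W}), we find that $|W''(s)|\le C\sqrt\alpha\,E$ on $[0,1]$. Thus
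$\log W(1)\le W(1)-1\le W'(0)+C\sqrt\alpha\,E$, which proves the claim for small
$\alpha$.
\end{proof}

Next we bound the loss from using $G_j$ in place of $P_j$.

\begin{lemma}\label{lem:test}
For small $\alpha$ and $1\le j\le N$,
\[
\int P_j\log G_j\ge(1-4\eta)\Delta_j-\tfrac12\|v\|_2^2-C\eta\alpha^2 .
\]
\end{lemma}

\begin{proof}
Write $P=P_j$, $G=G_j$ and $\Gamma(P,G)=P\log(P/G)-P+G$. Then
$\Delta_j=\int\Gamma(P,1)$ and $\int P\log G=\Delta_j-\int\Gamma(P,G)$. By
(\ref{eq:vbounds}), it is enough to prove that pointwise
\begin{equation}\label{eq:point}
\Gamma(P,G)\le4\eta\,\Gamma(P,1)+(\tfrac12+2\eta)v^2+\eta^{-6}|v|^3 .
\end{equation}
We use the bounds $(P-G)^2/(2\max(P,G))\le\Gamma(P,G)\le(P-G)^2/(2\min(P,G))$.

Suppose first that $|P-1|\le\eta$ and $|v|\le\eta^3$. Then $\min(P,G)\ge1-2\eta$. Since
$P-G=\eta(P-1)+\lambda v$, convexity of the square gives
\[
\Gamma(P,G)\le\frac{\eta(P-1)^2+v^2}{2(1-2\eta)}
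\le2\eta\,\Gamma(P,1)+(\tfrac12+2\eta)v^2 .
\]
For the remaining cases, note that $\Gamma(P,\cdot)$ is convex, vanishes at $P$, and is
$1$-Lipschitz on $[P/2,\infty)$. This interval contains $G$ and $\lambda P+\eta$, so
\[
\Gamma(P,G)\le\Gamma(P,\lambda P+\eta)+|v|\le\eta\,\Gamma(P,1)+|v| .
\]
If $|v|>\eta^3$ then $|v|\le\eta^{-6}|v|^3$. If $|v|\le\eta^3$ and $|P-1|>\eta$, then
$\Gamma(P,1)\ge\eta^2/3$, so $|v|\le3\eta\,\Gamma(P,1)$. This proves (\ref{eq:point}).
\end{proof}

It remains to estimate the first order term on average. Let $\bar p$ be the average of
$p$ over all permutations of the coordinates, and put $V=\int v\,d\bar p_k$. By
convexity, $D(\bar p_m\|g^m)\le\Db_m$ for each $m$.

\begin{lemma}\label{lem:linear}
For small $\alpha$,
\[
V\le\alpha\sqrt{\tau\Db_1/2}+\frac{k(k-1)}{2n^2}+C\eta\,(\Db_k+\alpha^2).
\]
\end{lemma}

\begin{proof}
Truncating and centring $y$ and $\chi$, we obtain bounded functions $\tilde y$ and
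$\tilde\chi$ of mean zero under $g$, within $\eta$ of $y$ and $\chi$ in $L^2(g)$, with
$\int\tilde y^2dg\le1$ and $\int\tilde\chi^2dg\le\tau$. Define $\tilde v$ by
substituting them in (\ref{eq:vcirc}), and let $\theta=|v-\tilde v|$. Orthogonality
gives $\|\tilde v-v^\circ\|_2\le C\eta\alpha$. So $\|\theta\|_2\le C\eta\alpha$ for small
$\alpha$, by Lemma \ref{lem:ratio}.

We have $|\tilde v|\le C_\eta\alpha(1+\tilde z^2)$, where
$\tilde z=k^{-1/2}\sum_{i\le k}\tilde y(x_i)$. By Hoeffding's inequality $\tilde z$ is
subgaussian, uniformly in $k$. With (\ref{eq:vbounds}), this gives
$\|\theta\|_6\le C_\eta\alpha$ and, for small $\alpha$, $\int e^{2\theta/\eta}\le C_\eta$.
Using $e^u\le1+ue^u$ and the Cauchy--Schwarz inequality, we get
$\int\theta^2e^{\theta/\eta}\le C\eta^2\alpha^2+C_\eta\alpha^3$. Both $v$ and $\tilde v$
have mean zero under $g^k$, so (\ref{eq:young}) gives, for small $\alpha$,
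\begin{equation}\label{eq:V}
V\le-\frac\alpha2\int\tilde\chi\,d\bar p_1
-\frac{k(k-1)}{2n}\int\tilde y(x_1)\tilde y(x_2)\,d\bar p+\eta\Db_k+C\eta\alpha^2 .
\end{equation}
Since $\tilde\chi$ is bounded, $\log\int e^{-s\tilde\chi}dg\le\tau s^2/2+C_\eta s^3$ for
all $s\ge0$. Taking $s=(2\Db_1/\tau)^{1/2}$ in (\ref{eq:dv}), we find
\[
-\int\tilde\chi\,d\bar p_1\le\sqrt{2\tau\Db_1}+C_\eta\Db_1 .
\]
Expanding $\int(\sum_{i\le n}\tilde y(x_i))^2d\bar p\ge0$ and then using Pinsker's
inequality, we find
\[
-\int\tilde y(x_1)\tilde y(x_2)\,d\bar p\le\frac1{n-1}\int\tilde y^2d\bar p_1
\le\frac{1+C_\eta\sqrt{\Db_1}}{n-1}.
\]
Substitute these in (\ref{eq:V}). We obtain the two main terms of the lemma, and a
further error of at most
$C_\eta(\alpha\Db_1+\alpha^2\sqrt{\Db_1}+\alpha^2/n)\le C_\eta\alpha(\Db_k+\alpha^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) when $\alpha\to0$]
By (\ref{eq:dv}),
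\[
\sum_j\int P_j\log G_j\le d+\log\int\prod_jG_j(\mathbf x_{A_j})\,dh .
\]
Apply Lemma \ref{lem:test} on the left and Proposition \ref{prop:fourier} on the right.
Then average over all partitions and divide by $N$. For $j\ge1$, the average of
$\Delta_j$ is $\Db_k$ and the average of $\int u_jv$ is $V-\|v\|_2^2$. The average of
$\Delta_0$ is at most $C\alpha(d+1)$, by (\ref{eq:apriori}). Since $N\alpha\to1$, for small
$\alpha$ we obtain
\[
\Db_k\le\alpha d+\lambda V-\tfrac12\|v\|_2^2+C\eta\,(\Db_k+\alpha d+\alpha^2).
\]
Put $a=\sqrt{\tau/(8n)}$ and $X=\sqrt{n\Db_1}$. As $\eta$ is arbitrary, Lemma
\ref{lem:linear} and (\ref{eq:vnorm}) give
\begin{equation}\label{eq:master}
\Db_k\le\alpha(d+2aX-a^2)+\frac{k(k-1)}{4n^2}+o(1)\,(\Db_k+\alpha d+\alpha^2)
\end{equation}
as $\alpha\to0$, uniformly in $p$.

For $k=1$ this reads $(X-a)^2\le d+o(1)(X^2+d+a^2)$, and hence
$X\le(1+o(1))(\sqrt d+a)$. Substituting this in (\ref{eq:master}) for general $k$,
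\[
\Db_k\le\alpha(\sqrt d+a)^2+\frac{k(k-1)}{4n^2}+o(1)\,(\Db_k+\alpha d+\alpha^2).
\]
The first two terms sum to at most $B_{n,k}(d)$, because $\psi(\alpha)\ge\alpha^2/4$.
Also $\alpha d+\alpha^2\le CB_{n,k}(d)$. The result follows.
\end{proof}

\section{Projection onto Large Blocks}

When $k$ is proportional to $n$, we divide the coordinates into a fixed number of
blocks. Given their energies the blocks are independent under $h$, and Han's
inequality applies. The vector of energies lies in a hyperplane, where we use the
geometric Brascamp--Lieb inequality of Ball and Barthe (see \cite{barthe,bcct}). We
state it in the dual form provided by Carlen and Cordero-Erausquin
\cite[Theorem 2.1]{cc}. Write $\cH$ for differential entropy with respect to Lebesgue
measure on the relevant Euclidean space.

\begin{theorem}[\cite{barthe,bcct,cc}]\label{thm:bl}
Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections in a Euclidean space $\cE$, and
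suppose that $\sum_ic_i\Pi_i$ is the identity, where $c_i>0$. Every bounded random
vector $T$ in $\cE$ with finite entropy satisfies $\cH(T)\le\sum_ic_i\cH(\Pi_iT)$.
\end{theorem}

\begin{lemma}\label{lem:bl}
Let $T$ be a bounded random vector with finite entropy in the hyperplane
$\cE=\{\mathbf u\in\re^N:\sum_ju_j=0\}$, and write $T_J=(T_j)_{j\in J}$. For
$1\le K\le N-1$,
\[
\av_{|J|=K}\cH(T_J)\ge\frac K{N-1}\cH(T)+\frac12\log\Big(1-\frac KN\Big).
\]
\end{lemma}

\begin{proof}
Project the coordinate vectors indexed by $J$ onto $\cE$, and let $\Pi_J$ be the
orthogonal projection onto their span. The Gram matrix of the projected vectors has
entries $\mathbf 1_{i=j}-1/N$ and determinant $1-K/N$. Hence
$\cH(T_J)=\cH(\Pi_JT)+\frac12\log(1-K/N)$. The average of the $\Pi_J$ commutes with
permutations of the coordinates, vanishes on $\cE^\perp$, and has trace $K$. It is
therefore $K/(N-1)$ times the identity on $\cE$, and Theorem \ref{thm:bl} applies.
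\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) when $\alpha\to\alpha_0>0$]
Again let $d=D(p\|h)<\infty$. If $\alpha_0=1$, then (\ref{eq:half}) gives
$\Db_k\le d+\psi(\alpha)+C$. This suffices, since $\psi(\alpha)\to\infty$.

Suppose that $0<\alpha_0<1$. Fix $N\ge3$ so large that
$K=\lfloor\alpha_0N\rfloor+1\le N-1$. Partition the coordinates into blocks
$A_1,\dots,A_N$ of sizes $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. For large $n$,
every union $A_J$ of $K$ blocks has at least $k$ elements. Put
\[
T_j=\sqrt{N/n}\sum_{i\in A_j}y(x_i),
\]
and let $\omega_j$ be the density of $T_j$ under $g^n$. By (\ref{eq:edge}), $\omega_j$
converges uniformly to the standard normal density. Under $h$, the vector $T$ has
density $\Omega^{-1}\prod_j\omega_j(T_j)$ on $\cE$, where
$\Omega=\sqrt n\,w_n(0)\to(2\pi)^{-1/2}$. It is bounded for each $n$, because $f\ge0$.

Let $d_T\le d$ be the relative entropy of the law of $T$ under $p$ with respect to its
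law under $h$. With entropies taken under $p$, and
$U=-N^{-1}\sum_j\int\log\omega_j(T_j)\,dp$, we have
\begin{equation}\label{eq:dT}
d_T=-\cH(T)+NU+\log\Omega .
\end{equation}
Each term on the right is bounded below, so each is finite.

Under $h$, given $T$, the blocks are independent with laws $g^{|A_j|}(\,\cdot\mid T_j)$.
By the chain rule, the conditional relative entropy of $p$ with respect to this product
is $d-d_T$. Likewise $D(p_{A_J}\|g^{|A_J|})$ is the relative entropy of $T_J$ with respect
to $\prod_{j\in J}\omega_j$, plus a conditional relative entropy given $T_J$. By
convexity, the latter can only increase if we condition on all of $T$. Han's inequality,
applied given $T$, now yields
\begin{align*}
\av_{|J|=K}D(p_{A_J}\|g^{|A_J|})
&\le-\av_{|J|=K}\cH(T_J)+KU+\frac KN(d-d_T)\\
&\le\frac12\log\frac N{N-K}+\frac K{N-1}\,(d-U-\log\Omega),
\end{align*}
where the second line uses Lemma \ref{lem:bl} and (\ref{eq:dT}).

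Fix $L>0$, and let $m_L=\ep\min(\zeta^2/2,L)$ for standard normal $\zeta$. Uniform
convergence of $\omega_j$ gives $-\log(\omega_j(u)/\Omega)\ge\min(u^2/2,L)-o(1)$,
uniformly in $u$. By Pinsker's inequality and the central limit theorem,
\[
U+\log\Omega\ge m_L-\frac LN\sum_j\sqrt{D(p_{A_j}\|g^{|A_j|})}-o(1).
\]
Now average over all partitions with the given block sizes. Using (\ref{eq:apriori})
and the monotonicity of $\Db_m$ in $m$, we obtain, uniformly in $p$,
\[
\Db_k\le\frac12\log\frac N{N-K}+\frac K{N-1}(d-m_L)+CL\sqrt{\frac{d+1}N}+o(1).
\]
Let $n\to\infty$, then $N\to\infty$, and then $L\to\infty$. Since $K/N\to\alpha_0$ and
$m_L\to1/2$, we conclude that $\Db_k\le\alpha d+\psi(\alpha)+o(1)(d+1)$. As $k\to\infty$
and $\alpha_0>0$, this is at most $(1+o(1))B_{n,k}(d)$.
\end{proof}

\section{A Converse}

Let $M(d)$ be the supremum of $D(p_k\|g^k)$ over exchangeable $p$ with $D(p\|h)\le d$.
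For large $d$ we bound it below by confining every coordinate to the same set. For
smaller $d$ we perturb $g$ in the direction $-\chi$, in which $h_1$ already differs
from $g$.

\begin{lemma}\label{lem:random}
For every $d>0$, we have $M(d)\ge\alpha d$.
\end{lemma}

\begin{proof}
Take $e^{-d/n}<\theta<\theta'<1$. Divide $\re$ into $m$ intervals of equal $g$-measure,
keep each independently with probability $\theta$, and let $I$ be the union of those
kept. Every point of $\re^n$ lies in $I^n$ with probability at least $\theta^n$, so
$\ep\,h(I^n)\ge\theta^n$. Hence $h(I^n)\ge e^{-d}$ with probability at least
$\theta^n-e^{-d}>0$, for every $m$. The probability that $g(I)>\theta'$ tends to zero as
$m\to\infty$. So there is a set $I$ with $h(I^n)\ge e^{-d}$ and $g(I)\le\theta'$.

The measure $p=h(\,\cdot\mid I^n)$ is exchangeable and has $D(p\|h)\le d$. Since
$p_k(I^k)=1$, we have $D(p_k\|g^k)\ge-k\log\theta'$. Now let $\theta'$ decrease to
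$e^{-d/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We must show that $M(d)\ge(1-o(1))B_{n,k}(d)$, where
\[
B_{n,k}(d)=\alpha d+\alpha\sqrt{\frac{\tau d}{2n}}+B_{n,k}(0),\qquad
\frac{\alpha\tau}{8n}\le B_{n,k}(0)\le C\alpha\log n .
\]
If $nd\to0$ then $B_{n,k}(d)\sim B_{n,k}(0)$, and we take $p=h$ and use Lemma
\ref{lem:zero}. If $d\ge\sqrt n$ then $B_{n,k}(d)\sim\alpha d$, and we use Lemma
\ref{lem:random}. Passing to a subsequence, we may thus assume that $nd$ is bounded away
from zero and that $d\le\sqrt n$.

Fix $\eta\in(0,1)$. Bounded functions are dense in any closed subspace of $L^2(g)$ of
finite codimension. So there is a bounded $u$ with
\[
\int u\,dg=\int uy\,dg=0,\qquad\int u^2dg=1,\qquad
\gamma:=-\int u\chi\,dg\ge(1-\eta)\sqrt\tau .
\]
For $0\le s\le1/(2\|u\|_\infty)$ define probability measures
\[
q_s=(1+su)\,g,\qquad p^s=\frac1{W(s)}\prod_{i=1}^n\big(1+su(x_i)\big)\,h,
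\]
where $W(s)$ is the normalising constant. Then $y$ has mean zero under $q_s$, and $p^s$
is $q_s^n$ conditioned on $S_n=0$.

Lemmas \ref{lem:ratio} and \ref{lem:zero} hold for the pair $(q_s,p^s)$, uniformly in
$s$, once $y$ is rescaled to have variance one. Indeed, their proofs use only moment
bounds, a positive lower bound on $\tau$, and (\ref{eq:edge}). The first two follow from
$g/2\le q_s\le2g$. The same comparison shows that the characteristic function $\phi_s$
of $y$ under $q_s$ satisfies $|\phi_s|\le1-(1-|\phi|)/2$. It also shows that the density
of $S_m$ under $q_s^m$ is at most $2^mw_m$, so $\int|\phi_s|^{2r}\le C$ by Plancherel's
theorem. Thus (\ref{eq:edge}) holds uniformly in $s$ for $m\ge2r$. For $r\le m<2r$ it
holds because the densities are uniformly bounded.

As $s\to0$, the moments of $y$ under $q_s$ converge to those under $g$. So Lemma
\ref{lem:ratio} with $k=1$ shows that, for bounded $\theta$,
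\begin{equation}\label{eq:tilt}
\int\theta\,dp^s_1=\int\theta\,dq_s-\frac1{2n}\int\theta\chi\,dg
+o\Big(\frac{\|\theta\|_\infty}n\Big)
\end{equation}
as $n\to\infty$ and $s\to0$. First take $\theta=u/(1+su)$, which has mean zero under
$q_s$. This gives $(\log W)'(s)=n\int\theta\,dp_1^s=\gamma/2+o(1)$, and hence
$\log W(s)=s\gamma/2+o(s)$. Next take $\theta=\log(1+su)$. This gives
\[
\ell:=\int\log(1+su)\,dp^s_1=(1+o(1))\frac{s^2}2+(1+o(1))\frac{s\gamma}{2n}.
\]
Therefore $D(p^s\|h)=n\ell-\log W(s)=(1+o(1))ns^2/2+o(s)$.

Choose $s=(1-\eta)\sqrt{2d/n}$. Then $s\to0$ and $s=O(d)$, so $D(p^s\|h)\le d$ for large
$n$. By Lemma \ref{lem:zero} for $q_s$,
\begin{align*}
D(p^s_k\|g^k)&=k\ell+D(p_k^s\|q_s^k)\\
&\ge(1-o(1))\Big((1-\eta)^2\alpha d+(1-\eta)^2\alpha\sqrt{\frac{\tau d}{2n}}
+B_{n,k}(0)\Big).
\end{align*}
Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

The problem with prescribed coordinates is simpler, because its extremal measures are
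exponential tilts of $h_k$.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We proved (\ref{eq:half}) in Section \ref{sec:class}. Let $M^*(d)$ be the supremum in
(\ref{eq:fixed}). Any probability measure $q\ll h_k$ is the marginal of
$p=(dq/dh_k)\,h$, and $D(p\|h)=D(q\|h_k)$. Hence
\[
M^*(d)=\sup\Big\{D(q\|h_k)+\int\log\rho\,dq:\ D(q\|h_k)\le d\Big\}.
\]
For $\theta>0$ put $\Lambda(\theta)=\log\int\rho^\theta dh_k$. Then
\begin{equation}\label{eq:sandwich}
d+D(h_k\|g^k)\le M^*(d)\le d+\frac{d+\Lambda(\theta)}\theta .
\end{equation}
The upper bound is (\ref{eq:dv}). For the lower bound, condition the non-atomic measure
$h_k$ on a set of measure $e^{-d}$ on which $\rho$ takes its largest values. We also note
that the probability measure $q^{(\theta)}$ proportional to $\rho^\theta h_k$ satisfies
\begin{equation}\label{eq:qtheta}
D(q^{(\theta)}\|h_k)=\theta\Lambda'(\theta)-\Lambda(\theta),\qquad
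\int\log\rho\,dq^{(\theta)}=\Lambda'(\theta).
\end{equation}

If $\alpha_0=1$, then (\ref{eq:half}), (\ref{eq:sandwich}) and Lemma \ref{lem:zero} give
$M^*(d)\sim d+\psi(\alpha)\sim B^*_{n,k}(d)$.

If $\alpha_0=0$, put $\mu=\alpha^2\tau_k/8$. Expanding $\int(1+v)^{1+\theta}$ with
(\ref{eq:vbounds}) and (\ref{eq:vnorm}), we get
\[
\Lambda(\theta)/\mu\to\Lambda_\infty(\theta)=\theta(1+\theta).
\]
If $0<\alpha_0<1$, put $\mu=1$. By (\ref{eq:edge}), $\rho$ equals
$(1-\alpha)^{-1/2}\exp(-\alpha z^2/(2-2\alpha))$ up to a uniform $o(1)$. The central limit
theorem then gives
\[
\Lambda(\theta)/\mu\to\Lambda_\infty(\theta)
=-\frac\theta2\log(1-\alpha_0)-\frac12\log(1+\alpha_0\theta).
\]
In both cases the derivatives converge too, by convexity, and
$B_{n,k}(0)/\mu\to\Lambda'_\infty(0)$. We may assume that $d/\mu\to\delta\in[0,\infty]$.

If $\delta=0$, then Lemma \ref{lem:zero} and (\ref{eq:sandwich}) with small $\theta$ give
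$M^*(d)\sim B_{n,k}(0)\sim B^*_{n,k}(d)$. If $\delta=\infty$, then (\ref{eq:sandwich}) with
large $\theta$ gives $M^*(d)\sim d\sim B^*_{n,k}(d)$.

Finally let $0<\delta<\infty$. The map
$\theta\mapsto\theta\Lambda_\infty'(\theta)-\Lambda_\infty(\theta)$ is an increasing
bijection of $(0,\infty)$; let $\theta$ be the preimage of $\delta$. Use
(\ref{eq:sandwich}) at $\theta$, and (\ref{eq:qtheta}) at points increasing to $\theta$.
This shows that $M^*(d)/\mu\to\delta+\Lambda_\infty'(\theta)$.

For $\alpha_0=0$ we have $\theta=\sqrt\delta$, and the limit is $\delta+2\sqrt\delta+1$.
This is also the limit of $B^*_{n,k}(d)/\mu$, since $1-\nu(d)\sim2\sqrt d$ as $d\to0$. For
$0<\alpha_0<1$ we have $1/(1+\alpha_0\theta)=\nu(\delta)$, and the limit is
$\delta+\frac{\alpha_0}2(1-\nu(\delta))+\psi(\alpha_0)$. This is the limit of
$B^*_{n,k}(d)$, since $\tau_k\to2$.
\end{proof}

\end{document}
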